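# NECESSARY AND SUFFICIENT Q-MATRIX CONDITIONS FOR THE CONSISTENCY OF THE MODIFIED GENERAL NONPARAMETRIC CLASSIFICATION METHOD UNDER STRICT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

The general nonparametric classification (GNPC) method estimates attribute profiles without fitting a parametric model. Its existing consistency theory needs either a consistent initial classification or single-attribute items for every attribute, as well as many examinees in each proficiency class. Here these requirements are removed for the modified GNPC method, in which all ideal responses are estimated, by supplying an initial estimator. Suppose that the sample is fixed, that every class is represented, and that each required attribute raises the success probability by at least a small fixed margin. As the test grows, consistent classification under all such models is possible if and only if the recurring q-vectors form an L-matrix. If the expected subscores of distinct attribute patterns are also separated, the exact condition is that the attribute columns be distinct and nonzero. The method is consistent under these conditions, with a finite-sample bound that also covers random samples in which most classes are empty. For a fixed number of attributes and slowly vanishing margins, the threshold for classifying all examinees correctly is determined with its exact constant.

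Key words: cognitive diagnosis, Q-matrix, completeness, L-matrix, G-DINA model, general nonparametric classification method, uniform consistency.

## 1. Introduction

Cognitive diagnosis describes each of $N$ examinees by a profile of $K$ binary attributes, to be inferred from the responses to $J$ items. The nonparametric classification method (Chiu & Douglas, 2013) and the GNPC method (Chiu, Sun, & Bian, 2018) were devised for samples too small for fitting a diagnostic classification model (DCM) by maximum likelihood. Both assign an examinee to the nearest ideal response vector.

Building on Wang and Douglas (2015), Chiu and Köhn (2019, Theorem 2) stated that the GNPC estimator is uniformly consistent. Their hypotheses include a complete Q-matrix, $N>J$, and an initial estimator that is itself uniformly consistent. Ma, de la Torre, and Xu (2023) studied a modified method and assumed a consistently classified calibration sample.

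The closest earlier result is due to Cui, Liu, and Xu (2025, Theorem 1), who needed no calibration. They assumed that $K$ is fixed, that $\sqrt J=O(N^{1-c})$, that each of the $2^K$ classes holds a fixed proportion of the sample, and that the success probabilities within each item are separated. They also required, for every attribute, that a proportion $\delta_J$ of the items measure that attribute alone. The global least-squares estimator then misclassifies a proportion of order at most $(\delta_J\sqrt J)^{-1}$, up to logarithms. Gu and Xu (2023) obtained related bounds for joint maximum likelihood, also with single-attribute items.

Other recent work concerns different targets or models. Lyu and Gu (2025) recovered latent classes up to relabeling, which leaves open the profile belonging to each class. Gu, Huang, and Xu (2026) recovered profiles exactly, up to a permutation of the attributes, in additive models whose sample contains the single-attribute profiles. Lee and Gu (2025) and Lin and Xu (2026) gave conditions for population-level identifiability that dispense with single-attribute items for some or all attributes.

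This article determines which Q-matrices permit consistent classification without calibration when the item response functions are strictly monotone but otherwise arbitrary. Theorem 1 bounds the probability that the modified GNPC method, with a new initial estimator, misclassifies anyone. It needs neither $N>J$ nor single-attribute items, and one examinee per class is enough. Its conditions on the Q-matrix are stronger than completeness. Theorem 2 shows that they are necessary for any estimator that is consistent over the corresponding model classes. Theorem 3 gives the sharp threshold for the test length when $K$ is fixed and the margin tends to zero slowly. The next section collects the concepts needed for the proofs.

## 2. Review of Key Concepts

### 2.1. Diagnostic Classification Models

Profiles are vectors $\boldsymbol\alpha\in\{0,1\}^K$, and $\boldsymbol\alpha_i$ is the profile of examinee $i$. The Q-matrix is known. Its $j$th row, the q-vector $q_j$, is identified with the nonempty set of attributes that item $j$ requires. The restriction $\boldsymbol\alpha|_q$ is called the *pattern* of $\boldsymbol\alpha$ on $q$.

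The binary response $Y_{ij}$ has expectation $S_j(\boldsymbol\alpha_i)$, where $S_j$ is an unknown function of the pattern on $q_j$. This is the saturated G-DINA model (de la Torre, 2011). The Q-matrix is *complete* if distinct profiles have distinct vectors $\boldsymbol S(\boldsymbol\alpha)=(S_1(\boldsymbol\alpha),\dots,S_J(\boldsymbol\alpha))$. Completeness depends on the model as well as on the Q-matrix (Köhn & Chiu, 2017).

A function of the pattern on $q$ is *$\delta$-monotone* if it increases by at least $\delta$ whenever one attribute in $q$ changes from 0 to 1. It is *$\delta$-separated* if its values at any two distinct patterns differ by at least $\delta$.

If $J_q>0$ items have q-vector $q$, the subscore and its expectation are

$$\bar Y_{iq}=\frac1{J_q}\sum_{j:\,q_j=q}Y_{ij},\qquad f_q(\boldsymbol\alpha)=\frac1{J_q}\sum_{j:\,q_j=q}S_j(\boldsymbol\alpha).$$

An estimator is *uniformly consistent* if $P(\hat{\boldsymbol\alpha}_i=\boldsymbol\alpha_i\text{ for all }i)\to1$.

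### 2.2. The Modified General Nonparametric Classification Method

Suppose that profiles have been assigned to some or all examinees. The ideal response $\hat\eta_j(\boldsymbol\alpha)$ is the mean response to item $j$ among the examinees whose assigned pattern on $q_j$ is $\boldsymbol\alpha|_{q_j}$. It is set to $1/2$ if there are none. A *GNPC step* computes these means and then gives every examinee a profile minimizing

$$d_i(\boldsymbol\alpha)=\sum_{j=1}^J\bigl(Y_{ij}-\hat\eta_j(\boldsymbol\alpha)\bigr)^2 .$$

The assignment after $t$ steps is written $\hat{\boldsymbol\alpha}_i^{(t)}$.

This is the modified method of Ma et al. (2023) and Cui et al. (2025). The original method fixes the ideal response at 0 or 1 when none or all of the required attributes are mastered, and it cannot be consistent in the generality considered here. For example, if $K=1$, $S_j(0)=0.6$, and $S_j(1)=0.9$, it declares a non-master to be a master with probability tending to one.

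### 2.3. L-Matrices

A sign vector $\boldsymbol\sigma\in\{-1,0,1\}^K$ is *unisigned on $q$* if it has a nonzero entry in $q$ and all its nonzero entries in $q$ have the same sign. A set $\mathcal Q$ of q-vectors *forms an L-matrix* if every nonzero sign vector is unisigned on some $q\in\mathcal Q$.

The notion comes from the theory of sign-solvable linear systems. It is equivalent to requiring that the matrix with rows $q\in\mathcal Q$ keep rank $K$ when its ones are replaced by arbitrary positive numbers (Klee, Ladner, & Manber, 1984; Brualdi & Shader, 1995; the name is usually given to the transpose). Only the definition by sign vectors is used below.

The $K$ single-attribute q-vectors form an L-matrix, as do the rows of any triangular matrix with unit diagonal. For odd $K\ge3$, so does the cycle

$$\{1,2\},\{2,3\},\dots,\{K-1,K\},\{K,1\},\tag{1}$$

because a nonzero sign vector that is unisigned on none of these pairs would have to alternate around the cycle. The cycle contains no single-attribute q-vector.

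A weaker property is that $\mathcal Q$ has *distinct nonzero columns*: every attribute lies in some $q\in\mathcal Q$, and no two attributes lie in exactly the same members of $\mathcal Q$.

## 3. Consistency Theory of the Modified GNPC Estimator Without Calibration

The theory comprises six lemmas, one proposition, and three theorems. Profiles are treated as fixed unless a distribution is specified. The assumptions are as follows.

- **A1** Given the profiles, the response vectors of different examinees are independent.
- **A2** Given the profiles, the responses of each examinee are independent.
- **A3** A number $\delta>0$ and a set $\mathcal Q$ of q-vectors with $J_q\ge n>0$ for all $q\in\mathcal Q$ are given, and one specified case of the following two holds.
  - **Case L.** $\mathcal Q$ forms an L-matrix, and each $f_q$, $q\in\mathcal Q$, is $\delta$-monotone.
  - **Case D.** $\mathcal Q$ has distinct nonzero columns, and each $f_q$, $q\in\mathcal Q$, is $\delta$-monotone and $\delta$-separated.

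A3 places no restriction on items whose q-vector is outside $\mathcal Q$. The DINA model, the DINO model, and tests mixing different models are therefore covered by taking the single-attribute q-vectors for $\mathcal Q$. Moreover, A3 concerns averages only. If half of the items with q-vector $q$ are $2\delta$-monotone and the rest are merely nondecreasing, then $f_q$ is $\delta$-monotone.

Write

$$s=\max_{q\in\mathcal Q}|q|,\qquad R=\sum_{q\in\mathcal Q}2^{|q|}.$$

A family $g=(g_q)_{q\in\mathcal Q}$ of $[0,1]$-valued functions of the patterns on $q$ is *admissible* if it has the properties that A3 requires of $f$. The initial estimator $(\hat{\boldsymbol\alpha}^{(0)}_1,\dots,\hat{\boldsymbol\alpha}^{(0)}_N)$ consists of the profiles in any solution of

$$\min_{\boldsymbol\beta_1,\dots,\boldsymbol\beta_N}\ \min_{g\text{ admissible}}\ \max_{i\le N,\ q\in\mathcal Q}\ \bigl|\bar Y_{iq}-g_q(\boldsymbol\beta_i)\bigr|.\tag{2}$$

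A solution exists because the admissible families form a nonempty compact set.

Three more notions are needed.

First, $\boldsymbol\beta$ *matches* $\boldsymbol\alpha$ under $g$ if $|f_q(\boldsymbol\alpha)-g_q(\boldsymbol\beta)|<\delta/2$ for all $q\in\mathcal Q$. The set of profiles $\boldsymbol\alpha$ that have a match is denoted by $\mathcal D(g)$.

Second, for a set $w$ of attributes, a *$w$-cube* is a set of $2^{|w|}$ profiles that agree outside $w$. Let $\mathcal W=\mathcal Q$ in Case L, and let $\mathcal W=\{q\cup q':q,q'\in\mathcal Q,\ q\cap q'\ne\emptyset\}$ in Case D. In both cases $\mathcal Q\subseteq\mathcal W$.

Third, the sample is *rich* if

- **(R1)** every pattern on every $q\in\mathcal Q$ occurs in the sample, and
- **(R2)** whenever $g$ is admissible and $\mathcal D(g)$ contains $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$, it contains a $w$-cube for each $w\in\mathcal W$.

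Lemma 3 gives simple sufficient conditions for richness.

**Lemma 1.** *Assume A3, and let $g$ be admissible.*

*(a) If $|g_q(\boldsymbol\beta)-g_q(\boldsymbol\alpha)|<\delta$ for all $q\in\mathcal Q$, then $\boldsymbol\beta=\boldsymbol\alpha$.*

*(b) In Case L, suppose that $g_q(\boldsymbol\beta)>g_q(\boldsymbol\alpha)$ for all $q\in\mathcal Q$ containing $k$, and that $|g_q(\boldsymbol\beta)-g_q(\boldsymbol\alpha)|<\delta$ for all other $q\in\mathcal Q$. Then $\beta_k=1$ and $\alpha_k=0$.*

*Proof.* Let $\boldsymbol\sigma=\boldsymbol\beta-\boldsymbol\alpha$. If $\boldsymbol\sigma$ is unisigned on $q$, then one of the two patterns on $q$ strictly contains the other, so $|g_q(\boldsymbol\beta)-g_q(\boldsymbol\alpha)|\ge\delta$. This proves (a) in Case L. In Case D, distinct profiles have distinct patterns on some $q\in\mathcal Q$, and (a) follows from separation.

Under the hypotheses of (b), $\boldsymbol\sigma$ is not unisigned on any $q$ that omits $k$. By monotonicity, it has an entry $+1$ in every $q$ that contains $k$. Suppose that $\sigma_k\ne1$, and set this entry to $-1$. The new vector is nonzero. It has both signs on every $q$ containing $k$, and it is unchanged on all other $q$. It is therefore unisigned on no member of $\mathcal Q$, a contradiction. □

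Part (b) adapts the signing argument for L-matrices to nonlinear functions. A single comparison of two profiles can thus reveal an attribute even though $g$ is unknown.

**Lemma 2.** *Assume A3. Let $g$ be admissible, and suppose that $\mathcal D(g)$ contains a $w$-cube for each $w\in\mathcal W$. If $\boldsymbol\beta$ matches $\boldsymbol\alpha$ under $g$, then $\boldsymbol\beta=\boldsymbol\alpha$.*

*Proof. Case L.* Fix $q\in\mathcal Q$ and a $q$-cube in $\mathcal D(g)$. Choose a match $\boldsymbol x^*$ for each member $\boldsymbol x$ of the cube. Let $\boldsymbol x$ and $\boldsymbol y$ be members that differ only in attribute $k\in q$, with $x_k=0$ and $y_k=1$.

For every $q'\in\mathcal Q$, the difference $g_{q'}(\boldsymbol y^*)-g_{q'}(\boldsymbol x^*)$ is less than $\delta$ away from $f_{q'}(\boldsymbol y)-f_{q'}(\boldsymbol x)$. The latter is at least $\delta$ if $k\in q'$ and is zero otherwise. Lemma 1(b) gives $x^*_k=0$ and $y^*_k=1$.

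Hence every member of the cube has the same pattern on $q$ as its match, so $|f_q-g_q|<\delta/2$ at every pattern. This holds for each $q\in\mathcal Q$. If $\boldsymbol\beta$ matches $\boldsymbol\alpha$, then

$$|g_q(\boldsymbol\beta)-g_q(\boldsymbol\alpha)|\le|g_q(\boldsymbol\beta)-f_q(\boldsymbol\alpha)|+|f_q(\boldsymbol\alpha)-g_q(\boldsymbol\alpha)|<\delta$$

for all $q\in\mathcal Q$, and Lemma 1(a) applies.

*Case D.* Let $q\in\mathcal Q$. Since $\mathcal D(g)$ contains a $q$-cube, each pattern $a$ on $q$ has a pattern $\psi_q(a)$ with $|f_q(a)-g_q(\psi_q(a))|<\delta/2$. This pattern is unique because $g_q$ is separated. Because $f_q$ is separated,

$$f_q(a)<f_q(a')\quad\Longrightarrow\quad g_q(\psi_q(a))<g_q(\psi_q(a')),\tag{3}$$

and $\psi_q$ is a permutation of the patterns. A profile $\boldsymbol\beta$ matches $\boldsymbol\alpha$ exactly when $\boldsymbol\beta|_q=\psi_q(\boldsymbol\alpha|_q)$ for all $q\in\mathcal Q$.

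Let $k\in q\cap q'$. The entries of $\psi_q(\boldsymbol\alpha|_q)$ and $\psi_{q'}(\boldsymbol\alpha|_{q'})$ for attribute $k$ agree on $\mathcal D(g)$, and hence on a $(q\cup q')$-cube. They depend only on the pattern on $q\cup q'$, so they agree for all $\boldsymbol\alpha$. Call their common value $h_k(\boldsymbol\alpha)$. It depends only on the attributes in

$$c(k)=\bigcap_{q\in\mathcal Q:\ k\in q}q .$$

It remains to prove $h_k(\boldsymbol\alpha)=\alpha_k$, which is done by induction on $|c(k)|$. Put $B=c(k)\setminus\{k\}$, possibly empty. For $l\in B$, every $q$ containing $k$ contains $l$, so $c(l)\subseteq c(k)$. Since the columns are distinct, $k\notin c(l)$. The induction hypothesis therefore gives $h_l(\boldsymbol\alpha)=\alpha_l$ for all $l\in B$.

Fix $q\in\mathcal Q$ containing $k$, and fix a pattern $b$ on $B$. Then $\psi_q$ permutes the patterns on $q$ that extend $b$. Among these, the extension by zeros is the unique minimizer of both $f_q$ and $g_q$, so $\psi_q$ fixes it by Eq. 3. Thus $h_k(\boldsymbol\alpha)=0$ whenever $\boldsymbol\alpha|_B=b$ and $\alpha_k=0$. Some extension of $b$ is mapped to a pattern whose entry for $k$ is 1. Hence $h_k(\boldsymbol\alpha)=1$ whenever $\boldsymbol\alpha|_B=b$ and $\alpha_k=1$. □

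According to Lemma 2, an admissible model that explains enough profiles must label them correctly. The intersections $c(k)$ also govern identifiability in the continuous factor models of Chen, Li, and Zhang (2020), where $c(k)=\{k\}$ is required. For binary attributes, the weaker condition of distinct columns is enough.

**Lemma 3.** *Assume A3.*

*(a) A sample is rich if it contains a $w$-cube for each $w\in\mathcal W$. In particular, it is rich if every class is represented.*

*(b) If $\mathcal Q$ consists of the single-attribute q-vectors, a sample is rich as soon as each attribute is mastered by some but not all examinees.*

*(c) If the profiles are drawn independently from a distribution $p$, the sample is rich with probability at least $1-e^{(s+1)R-N\pi}$, where*

$$\pi=\min_{w\in\mathcal W}\ \sum_{w\text{-cubes }C}\ \min_{\boldsymbol\alpha\in C}p(\boldsymbol\alpha).$$

*Proof.* Part (a) is immediate. In (b), condition (R1) is assumed, and $\mathcal D(g)$ is a product of $K$ subsets of $\{0,1\}$. If it contains the sample, it is all of $\{0,1\}^K$.

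For (c), call a set of profiles *deficient* if, for some $w\in\mathcal W$, it contains no $w$-cube. The $w$-cubes partition $\{0,1\}^K$, so the complement of a deficient set has probability at least $\pi$. A given deficient set therefore contains the whole sample with probability at most $e^{-N\pi}$. A sample that is not rich lies either in one of the $R$ deficient sets $\{\boldsymbol\alpha:\boldsymbol\alpha|_q\ne a\}$ or in a deficient set of the form $\mathcal D(g)$.

The set $\mathcal D(g)$ is determined by the $R$ sets $\{a:|f_q(a)-g_q(b)|<\delta/2\}$, one for each $q\in\mathcal Q$ and each pattern $b$ on $q$. As the number $g_q(b)$ moves along the real line, each pattern $a$ enters this set once and leaves it once, and the set begins and ends empty. So it takes at most $2^{s+1}$ values, and there are at most $2^{(s+1)R}$ different sets $\mathcal D(g)$. Since $R+2^{(s+1)R}\le e^{(s+1)R}$, a union bound completes the proof. □

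The counting in (c) follows the Occam argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987). It shows that the cubes used in Lemma 2 need not occur in the sample, because a model that fits a random sample must also fit most of the population.

**Lemma 4.** *Assume A1–A3 and a rich sample. Then $\hat{\boldsymbol\alpha}_i^{(0)}=\boldsymbol\alpha_i$ for all $i$ with probability at least $1-2N|\mathcal Q|e^{-n\delta^2/8}$.*

*Proof.* By Hoeffding's (1963) inequality, the event

$$|\bar Y_{iq}-f_q(\boldsymbol\alpha_i)|<\delta/4\quad\text{for all }i\text{ and all }q\in\mathcal Q\tag{4}$$

has at least the stated probability. On this event, the true profiles and $f$ give a value below $\delta/4$ in Eq. 2. So does any solution, with fitted family $\hat g$, say. By the triangle inequality, $\hat{\boldsymbol\alpha}_i^{(0)}$ matches $\boldsymbol\alpha_i$ under $\hat g$ for every $i$. Condition (R2) and Lemma 2 now give the claim. □

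Lemma 4 supplies the initial classification that Chiu and Köhn (2019) assumed.

**Lemma 5.** *Assume A1–A3 and (R1). With probability at least $1-2NRe^{-n\delta^2/12}$, a GNPC step applied to the true profiles returns the true profiles.*

*Proof.* Fix $i$, write $\boldsymbol\alpha=\boldsymbol\alpha_i$, and let $\boldsymbol\beta\ne\boldsymbol\alpha$. Put $u_j=\hat\eta_j(\boldsymbol\alpha)$ and $v_j=\hat\eta_j(\boldsymbol\beta)$, both computed from the true profiles. Then

$$d_i(\boldsymbol\beta)-d_i(\boldsymbol\alpha)=\sum_jD_j,\qquad D_j=(u_j-v_j)(2Y_{ij}-u_j-v_j),$$

and the $D_j$ are independent.

The number $u_j$ is a mean of independent, identically distributed responses, one of which is $Y_{ij}$. The number $v_j$ is either the same mean, a constant, or a mean over a disjoint group of examinees. By symmetry, $Y_{ij}$ is Bernoulli with mean $u_j$, conditionally on $(u_j,v_j)$.

Conditionally, then, $D_j$ has mean $(u_j-v_j)^2$ and lies in an interval of length $2|u_j-v_j|$. Hoeffding's lemma states that $Ee^{X-EX}\le e^{\ell^2/8}$ for a variable $X$ confined to an interval of length $\ell$. Together with $e^{-x/2}\le1-x/3$ on $[0,1]$, it yields

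$$Ee^{-D_j}\le Ee^{-(u_j-v_j)^2/2}\le\exp\bigl\{-\tfrac13E(u_j-v_j)^2\bigr\}\le1.$$

If $q_j\in\mathcal Q$, both groups are nonempty by (R1), so $E(u_j-v_j)^2\ge(S_j(\boldsymbol\alpha)-S_j(\boldsymbol\beta))^2$. The Markov and Cauchy–Schwarz inequalities give

$$P\bigl(d_i(\boldsymbol\beta)\le d_i(\boldsymbol\alpha)\bigr)\le\exp\Bigl\{-\frac n3\sum_{q\in\mathcal Q}\bigl(f_q(\boldsymbol\alpha)-f_q(\boldsymbol\beta)\bigr)^2\Bigr\}.\tag{5}$$

Let $F(\boldsymbol\beta)=\{q\in\mathcal Q:|f_q(\boldsymbol\alpha)-f_q(\boldsymbol\beta)|\ge\delta/2\}$. This set is nonempty by Lemma 1(a). The pairs $(q,\boldsymbol\beta|_q)$ with $q\in F(\boldsymbol\beta)$ determine $\boldsymbol\beta$. Indeed, two profiles with the same pairs differ by less than $\delta$ in every $f_q$, so they coincide by Lemma 1(a). Hence at most $\binom Rr$ profiles have $|F(\boldsymbol\beta)|=r$.

With $x=e^{-n\delta^2/12}$, the sum of Eq. 5 over $\boldsymbol\beta\ne\boldsymbol\alpha$ is therefore at most $(1+x)^R-1$. This is at most $2Rx$ when $Rx\le1$, and otherwise the lemma is trivial. Summing over $i$ completes the proof. □

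Lemma 5 strengthens the comparison of expectations in Lemma 3 of Chiu and Köhn (2019) to an exponential bound. It holds even when an ideal response rests on a single examinee.

**Theorem 1.** *Assume A1–A3, and start the modified GNPC method from Eq. 2. Let $\mathcal E$ be the event that $\hat{\boldsymbol\alpha}_i^{(t)}=\boldsymbol\alpha_i$ for all $i$ and all $t\ge0$.*

*(a) If the sample is rich, and in particular if each class has at least one examinee, then*

$$P(\mathcal E)\ge1-3NR\,e^{-n\delta^2/12}.$$

*(b) If the profiles are drawn independently from $p$, then*

$$P(\mathcal E)\ge1-3NR\,e^{-n\delta^2/12}-e^{(s+1)R-N\pi}.$$

*Proof.* On the events of Lemmas 4 and 5, the iteration starts at the true profiles and stays there. Since $R\ge2|\mathcal Q|$, part (a) follows. For (b), condition on the profiles and apply Lemma 3(c). □

Theorem 1 holds for all $N$, $J$, and $K$. For a fixed rich sample, it gives uniform consistency as $n\to\infty$ with $\mathcal Q$ and $\delta$ fixed.

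*Comment:* The number $\delta$ need only be a lower bound on the margin. If the margin is fixed but unknown and $\log(NR)/n\to0$, the choice $\delta=\{\log(NR)/n\}^{1/4}$ is eventually valid and makes $3NRe^{-n\delta^2/12}$ tend to zero. Also, if every class is represented, the proof of Lemma 5 applies unchanged to the unpooled class means in Eq. 11 of Chiu and Köhn (2019).

*Comment:* Part (b) allows almost all classes to be empty. If the attributes are independent with mastery probabilities in $[c,1-c]$, then $\pi\ge c^s$ in Case L and $\pi\ge c^{2s}$ in Case D. For fixed $s$ and $c$, a sample of order $|\mathcal Q|$ then suffices. For example, take the cycle in Eq. 1 with uniformly distributed profiles and fixed $\delta$. Here $s=2$, $R=4K$, and $\pi=1/4$. As $K\to\infty$, uniform consistency holds with $N=49K$ examinees and $J=O(K\log K)$ items, none of which measures a single attribute.

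The remaining results concern necessity. The first shows that completeness cannot take the place of A3.

**Proposition.** *Let $K=3$, and let the test have $n$ items for each of the q-vectors $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$. There are two models with $0.1$-monotone items, under both of which the Q-matrix is complete, and two different assignments of profiles, both containing every class, that generate the same distribution of responses for every $n$.*

*Proof.* In the first model, the three kinds of items have success probabilities

$$0.2+0.3(\alpha_1+\alpha_2),\qquad0.2+0.3(\alpha_1+\alpha_3),\qquad0.1+0.3\alpha_1+0.2\alpha_2+0.2\alpha_3 .$$

The first two functions distinguish all pairs of profiles except $(100)$ and $(011)$. At these two profiles the third equals $0.4$ and $0.5$. The second model exchanges these two values. Both models are $0.1$-monotone, and the Q-matrix is complete under both. Take any sample containing every class. Passing to the second model while exchanging the profiles $(100)$ and $(011)$ leaves every response probability unchanged. □

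The Q-matrix in the proposition even has full rank. Thus the consistent initial estimator assumed in earlier work need not exist.

**Lemma 6.** *Let $0<\delta\le1/(2K)$, and let $\boldsymbol\sigma$ be a nonzero sign vector. Let $\boldsymbol\alpha^+$ and $\boldsymbol\alpha^-$ be the indicator vectors of its positive and negative entries. Put $\gamma_j=\delta\sum_{k\in q_j}\sigma_k$ if $\boldsymbol\sigma$ is unisigned on $q_j$, and $\gamma_j=0$ otherwise. There is a model with $\delta$-monotone items such that, for all $j$,*

$$|S_j-\tfrac12|\le\delta K\qquad\text{and}\qquad S_j(\boldsymbol\alpha^\pm)=\tfrac12(1\pm\gamma_j).$$

*Proof.* Set $S_j(\boldsymbol\alpha)=\frac12+\sum_{k\in q_j}b_{jk}(\alpha_k-|\sigma_k|/2)$. Suppose that $\boldsymbol\sigma$ has $u$ positive and $v$ negative entries in $q_j$. If $u,v\ge1$, take $b_{jk}=\delta\max(u,v)/u$ at the positive entries and $b_{jk}=\delta\max(u,v)/v$ at the negative entries. Take all other $b_{jk}$ equal to $\delta$. Then $b_{jk}\ge\delta$, $\sum_{k\in q_j}b_{jk}\sigma_k=\gamma_j$, and $|S_j-\frac12|\le\delta|q_j|$. □

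Lemma 6 provides the least favorable model for the next two theorems.

**Theorem 2.** *Assume A1 and A2. Fix $K$, $N\ge2^K$, and $0<\delta\le2^{-K-1}$. Let the test consist of the first $J$ items of an infinite sequence, and let $\mathcal Q_\infty$ be the set of q-vectors that occur infinitely often. Consider all samples in which every class is represented, and let $J\to\infty$.*

*(a) There is an estimator that is uniformly consistent for all these samples and all models with $\delta$-monotone items if and only if $\mathcal Q_\infty$ forms an L-matrix.*

*(b) Restrict the models further by requiring every $f_q$ to be $\delta$-separated at every test length. Then there is such an estimator if and only if $\mathcal Q_\infty$ has distinct nonzero columns.*

*Whenever the condition holds, the modified GNPC method started from Eq. 2 is such an estimator.*

*Proof.* Sufficiency is Theorem 1(a) with $\mathcal Q=\mathcal Q_\infty$.

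For necessity, it is enough to find two pairs, each consisting of a model and a sample, with three properties: the samples differ, all success probabilities lie in $(0,1)$, and the responses to items with $q_j\in\mathcal Q_\infty$ have the same distribution under both pairs. Only finitely many other responses exist, so the likelihood ratio of the two pairs is then bounded uniformly in $J$. An estimator that returns the first sample with probability tending to one under the first pair must also do so under the second pair, where that answer is wrong.

In (a), let $\boldsymbol\sigma\ne\boldsymbol0$ be unisigned on no member of $\mathcal Q_\infty$. Use the model of Lemma 6 in both pairs. Obtain the second sample from the first by exchanging the profiles of an examinee in class $\boldsymbol\alpha^+$ and an examinee in class $\boldsymbol\alpha^-$.

In (b), start from the model $S_j(\boldsymbol\alpha)=\frac14+2^{-K-1}\sum_{k\in q_j}2^{k-1}\alpha_k$, which is $\delta$-monotone and $\delta$-separated. If column $k$ of $\mathcal Q_\infty$ is zero, keep the model and reverse attribute $k$ in every profile. If columns $k$ and $l$ coincide, exchange these two attributes in every profile and in every $S_j$ with $q_j\in\mathcal Q_\infty$. □

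By Theorem 2, neither of the two conditions on $\mathcal Q$ in A3 can be weakened within its model class.

The L-matrix condition has a quantitative form, which determines the required test length. Define

$$\kappa=\delta^2\min_{\boldsymbol\sigma\ne\boldsymbol0}\ \sum_{j:\ \boldsymbol\sigma\text{ unisigned on }q_j}\Bigl(\sum_{k\in q_j}\sigma_k\Bigr)^2 .$$

Thus $\kappa>0$ exactly when the q-vectors of the test form an L-matrix. If all items are $\delta$-monotone, taking $\boldsymbol\sigma=\boldsymbol\beta-\boldsymbol\alpha$ shows that

$$\|\boldsymbol S(\boldsymbol\beta)-\boldsymbol S(\boldsymbol\alpha)\|^2\ge\kappa\qquad\text{for }\boldsymbol\beta\ne\boldsymbol\alpha.\tag{6}$$

**Theorem 3.** *Assume A1 and A2. Fix $K$, and draw the profiles independently from a fixed distribution $p$ with $p_0=\min_{\boldsymbol\alpha}p(\boldsymbol\alpha)>0$. Let $N\to\infty$. The Q-matrix and $\delta\in(0,1/(2K)]$ may depend on $N$.*

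*(a) Suppose that all items are $\delta$-monotone, $\log J=o(\log N)$, and $\kappa-2\log N\to\infty$. Apply Eq. 2 to the first $J^3$ examinees, in Case L, with $n=\kappa/(\delta^2K^22^K)$ and $\mathcal Q=\{q:J_q\ge n\}$. Then, with probability tending to one, $\hat{\boldsymbol\alpha}_i^{(t)}=\boldsymbol\alpha_i$ for all $i\le N$ and all $t\ge1$.*

*(b) Suppose that $\delta\to0$ and $\kappa\le(2-\varepsilon)\log N$ for a fixed $\varepsilon>0$. Then there are models with $\delta$-monotone items under which the probability of classifying all examinees correctly tends to zero for every estimator, even one that knows the model and $p$.*

*Proof.* (a) The set $\mathcal Q$ forms an L-matrix. Otherwise some nonzero $\boldsymbol\sigma$ would be unisigned only on q-vectors with $J_q<n$, which would give $\kappa<\delta^2K^22^Kn=\kappa$.

Since $\kappa\le J/4$, the test length tends to infinity, and $J^3\le N$ for large $N$. With probability tending to one, each class occurs at least $p_0J^3/2$ times among the first $J^3$ examinees. Condition on profiles with this property. Each of the following three events then has probability tending to one.

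First, the initial classification of these $J^3$ examinees is correct. By Lemmas 3(a) and 4, this fails with probability at most $2^{K+1}J^3\exp\{-\kappa/(8K^22^K)\}$, and $\log J=o(\kappa)$.

Second, all ideal responses computed from the true profiles, either of the first $J^3$ examinees or of all $N$, are within $1/(4J)$ of the corresponding $S_j(\boldsymbol\alpha)$. By Hoeffding's inequality, this fails with probability at most $2^{K+2}Je^{-p_0J/16}$.

Third, for all $i$ and all $\boldsymbol\beta\ne\boldsymbol\alpha_i$,

$$\|\boldsymbol Y_i-\boldsymbol S(\boldsymbol\beta)\|^2-\|\boldsymbol Y_i-\boldsymbol S(\boldsymbol\alpha_i)\|^2>1.\tag{7}$$

The left side has mean $\Delta^2=\|\boldsymbol S(\boldsymbol\beta)-\boldsymbol S(\boldsymbol\alpha_i)\|^2$. It is a sum of independent terms whose squared ranges add up to $4\Delta^2$. By Hoeffding's inequality and Eq. 6, Eq. 7 fails with probability at most $\exp\{-(\Delta^2-1)^2/(2\Delta^2)\}\le e^{1-\kappa/2}$. The union bound $N2^Ke^{1-\kappa/2}$ tends to zero.

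On the second event, replacing $\boldsymbol S$ by either set of ideal responses changes each squared distance in Eq. 7 by at most $1/2$. Hence, on all three events, the first GNPC step classifies all $N$ examinees correctly, and so does every later step.

(b) Take the model of Lemma 6 for a sign vector attaining the minimum in $\kappa$. Then $\sum_j\gamma_j^2=\kappa$ and $|\gamma_j|\le\delta K\le1/2$. Code the responses as $x_j=\pm1$. Under $\boldsymbol\alpha^\pm$ they have probabilities $P_\pm(\boldsymbol x)=2^{-J}\prod_j(1\pm\gamma_jx_j)$, so

$$\min\{P_+(\boldsymbol x),P_-(\boldsymbol x)\}=2^{-J}\prod_j(1-\gamma_j^2)^{1/2}\exp\Bigl(-\Bigl|\sum_jx_j\operatorname{artanh}\gamma_j\Bigr|\Bigr).$$

This is the change of measure familiar from Chernoff bounds. For uniformly distributed $\boldsymbol x$, the absolute value has expectation at most $(\sum_j\operatorname{artanh}^2\gamma_j)^{1/2}\le\frac43\sqrt\kappa$. Also, $-\log(1-\gamma_j^2)\le\gamma_j^2/(1-\delta^2K^2)$. By Jensen's inequality, the error probability $r$ of the Bayes rule for one examinee satisfies

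$$r\ge p_0\sum_{\boldsymbol x}\min\{P_+(\boldsymbol x),P_-(\boldsymbol x)\}\ge p_0\exp\Bigl\{-\frac{\kappa}{2(1-\delta^2K^2)}-\frac43\sqrt\kappa\Bigr\}\ge N^{-1+\varepsilon/2-o(1)}.$$

The pairs $(\boldsymbol\alpha_i,\boldsymbol Y_i)$ are independent. Applying the Bayes rule to each examinee therefore maximizes the probability that all are classified correctly, and this probability is $(1-r)^N\le e^{-Nr}\to0$. □

Theorem 3 places the threshold for uniform consistency at $\kappa=2\log N$ when $\delta\to0$ and $\log J=o(\log N)$. In this regime, the GNPC method attains the worst-case threshold of a classifier that knows all item parameters.

## 4. Discussion and Conclusion

Earlier consistency results for the GNPC method obtained the correct labels of the proficiency classes from an assumed initial classification or from single-attribute items. For strictly monotone models, the labels can instead be recovered from the way the q-vectors overlap, and Theorem 2 states exactly when. Three points deserve a closing remark.

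First, the results bear on test construction. Under the DINA model, single-attribute items cannot be avoided (Chiu, Douglas, & Li, 2009). If every required attribute has a positive effect on the expected subscore, any L-matrix will serve, including designs in which no attribute is measured alone. When single-attribute items are available, as under the assumptions of Cui et al. (2025) with monotone items, Theorem 1 strengthens their conclusion. With probability tending to one, no examinee is misclassified once the number of such items per attribute grows faster than $\log N$. Their bound on the proportion of errors also applies when $N$ is too large for uniform consistency, a regime not treated here.

Second, Eq. 2 is a combinatorial problem, and no efficient algorithm is claimed for it in general. In Case L with every class represented, it can be replaced by a direct rule. Declare examinee $i$ a master of attribute $k$ exactly when some examinee $i'$ satisfies

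$$\bar Y_{iq}-\bar Y_{i'q}>\delta/2\ \text{ for all }q\in\mathcal Q\text{ containing }k,\qquad|\bar Y_{iq}-\bar Y_{i'q}|<\delta/2\ \text{ for all other }q\in\mathcal Q .$$

On the event in Eq. 4, every master has such a partner, namely any examinee whose profile differs only in attribute $k$. By Lemma 1(b) with $g=f$, no non-master has one. The rule therefore has the guarantee of Lemma 4, and it takes $O(N^2K|\mathcal Q|)$ operations.

Third, the necessity statements are worst-case statements over a class of models. A particular model may allow consistent classification with a Q-matrix that fails the condition. The Q-matrix must be correctly specified, and the user must name a set $\mathcal Q$ for which A3 holds. The constants in Theorem 1 are conservative, and it remains open whether the sample size of order $(s+1)R/\pi$ in Theorem 1(b) can be reduced for general L-matrices.
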